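\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Hardness Proof for Evaluating Budgeted Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a list of cost scenarios is replaced by a budgeted uncertainty set, the loss in robust solution quality can be bounded by scaling each set until it dominates the other. Fairbrother, Goerigk and Zeng showed that this bound is NP-hard to calculate, by deriving a bilinear program through duality and encoding a satisfiability problem in it. This paper gives a simpler proof, which needs neither a reformulation nor gadgets: the scenarios are the vertices and edges of a graph, and the budget is the size of the independent set we look for. The same argument shows that the problem is W[1]-hard with respect to the budget, and that it stays hard for the sets produced by their Outer Heuristic.
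\end{abstract}

\noindent\textbf{Keywords:} robust optimization; budgeted uncertainty; computational complexity

\section{Introduction}

\subsection{Motivation}

A min-max robust problem
\[ \min_{\pmb{x}\in\X} \max_{\pmb{c}\in\cU} \pmb{c}^\top\pmb{x} \]
is specified by a set of solutions $\X\subseteq\mathbb{R}^n_+$ and a set of cost scenarios $\cU\subseteq\mathbb{R}^n_+$. Data usually comes as a finite list $\cU=\{\pmb{c}^1,\ldots,\pmb{c}^N\}$, but combinatorial problems are easier to solve over the budgeted sets of Bertsimas and Sim \cite{BS03}. With $[n]=\{1,\ldots,n\}$, such a set has the form
\[
\cU' = \big\{ (\underline{c}_i + d_i\delta_i)_{i\in[n]} : \pmb{\delta}\in\Delta_\Gamma \big\},
\qquad
\Delta_\Gamma = \Big\{ \pmb{\delta}\in[0,1]^n : \sum_{i\in[n]} \delta_i \le \Gamma \Big\},
\]
where $\underline{\pmb{c}},\pmb{d}\in\mathbb{R}^n_+$ and $\Gamma\in[0,n]$.

To measure how well $\cU'$ represents $\cU$, Fairbrother, Goerigk and Zeng \cite{FGZ26} use the smallest numbers $\alpha,\beta\ge 0$ with the following properties, where vectors are compared componentwise.
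\begin{enumerate}[label=(\roman*)]
\item Each $\pmb{c}'\in\cU'$ satisfies $\pmb{c}'\le\alpha\pmb{c}$ for some $\pmb{c}\in\conv(\cU)$.
\item Each $\pmb{c}\in\cU$ satisfies $\pmb{c}\le\beta\pmb{c}'$ for some $\pmb{c}'\in\cU'$.
\end{enumerate}
An optimal robust solution for $\cU'$ is then within a factor $\alpha\beta$ of optimal for $\cU$ \cite{FGK24}. The \emph{$\alpha$-problem} is to calculate $\alpha$ from rational input $\cU$, $\underline{\pmb{c}}$, $\pmb{d}$ and $\Gamma$. The main theoretical result of \cite{FGZ26}, Theorem~2.4 there, states that this problem is NP-hard. Our aim is to read this result directly off condition~(i).

\subsection{Literature}

The proof in \cite{FGZ26} has two stages. First, condition~(i) for a fixed $\pmb{c}'$ is written as a linear program, which is dualized and then rescaled to express $\alpha$ as the value of a disjoint bilinear program. Second, the minimum satisfiability problem \cite{KKM94} is encoded in this program, with three groups of coordinates and with separate scenarios for Boolean variables and for clauses.

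A closely related problem is known from two-stage robust optimization. For binary scenarios, integer $k$ and $\cU'=\Delta_k$, the value $\alpha$ is the largest cost of fractionally covering $k$ coordinates by scenarios of unit cost. This is the max-min fractional set cover problem of Feige, Jain, Mahdian and Mirrokni \cite{FJMM07}. They obtain a nearly logarithmic inapproximability bound, under a stronger assumption than P~$\neq$~NP and with much heavier tools from hardness of approximation. Approximation algorithms for such problems are given in \cite{EG21}. The $\alpha$-problem also resembles the question of whether a polytope given by inequalities lies in a polytope given by vertices, which is coNP-complete \cite{FO85}. None of these results is needed here.

The ingredients of our proof are classical. We use that $\Delta_k$ has binary extreme points, and that covering an independent set of size $k$ takes $k$ edges, even fractionally (see, e.g., \cite{Sch03}). Turning the edges of a graph into scenarios is also a familiar device in hardness proofs for robust problems, see \cite{KZ14} and, for a recent reduction from independent set, \cite{KNS26}. We are not aware of an earlier application of these ideas to the $\alpha$-problem.

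\subsection{Our approach and contributions}

The proof rests on one observation. Suppose we want to cover $k$ given vertices of a graph, using single vertices and edges as pieces. If two of the given vertices are adjacent, then $k-1$ pieces are enough. Otherwise, each piece covers at most one of them, so we need total weight $k$, even if pieces may be used fractionally. The worst case over all choices of $k$ vertices therefore reveals whether there is an independent set of size $k$.

In Section~\ref{sec:alpha}, we turn this observation into a complete proof of the hardness theorem. In Section~\ref{sec:guarantee}, we note two further consequences of the construction. We compare the two proofs in Section~\ref{sec:conclusions}.

\section{Evaluating budgeted sets}

For $S\subseteq[n]$, let $\pmb{1}_S\in\{0,1\}^n$ be the indicator vector of $S$. For integer $k$, we have the textbook identity
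\begin{equation}\label{eq:hull}
\Delta_k=\conv\{\pmb{1}_S : S\subseteq[n],\ |S|\le k\}.
\end{equation}
Indeed, no point of the polytope $\Delta_k$ with a fractional entry is extreme. If two entries are fractional, we can shift a small amount between them in either direction. If only one is, the budget constraint is not tight, and we can move this entry in either direction.

\subsection{Calculating $\alpha$}
\label{sec:alpha}

\begin{theorem}\label{th:hardness}
The $\alpha$-problem is strongly NP-hard, even if $\underline{\pmb{c}}=\pmb{0}$, $\pmb{d}=\pmb{1}$, $\Gamma$ is an integer, and each scenario is a binary vector with at most two ones.
\end{theorem}

\begin{proof}
Given a graph $G=([n],E)$ and an integer $2\le k\le n$, it is NP-complete to decide whether $G$ has an independent set of size $k$ \cite{GJ79}. In polynomial time, we construct the instance
\[
\cU=\{\pmb{0}\}\cup\{\pmb{1}_{\{i\}} : i\in[n]\}\cup\{\pmb{1}_e : e\in E\},
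\qquad
\cU'=\Delta_k,
\]
that is, $\underline{\pmb{c}}=\pmb{0}$, $\pmb{d}=\pmb{1}$ and $\Gamma=k$.

Suppose that $S$ is an independent set of size $k$. Then $\sum_{i\in S}c_i\le 1$ holds for all $\pmb{c}\in\cU$, and hence for all $\pmb{c}\in\conv(\cU)$. By~(i), one such $\pmb{c}$ satisfies $\pmb{1}_S\le\alpha\pmb{c}$. Summing over $S$ gives $\alpha\ge k$.

Suppose that there is no such set. Then each $\pmb{1}_S$ with $|S|\le k$ is a sum of exactly $k-1$ scenarios: if $|S|=k$, take an edge inside $S$ and the other $k-2$ vertices of $S$; if $|S|<k$, take the vertices of $S$ and fill up with copies of $\pmb{0}$. Thus $\pmb{1}_S\in(k-1)\conv(\cU)$. By~\eqref{eq:hull}, we get $\cU'\subseteq(k-1)\conv(\cU)$, and so $\alpha\le k-1$.

Hence $\alpha\ge k$ if and only if $G$ has an independent set of size $k$.
\end{proof}

Note that $\alpha$ is finite in both cases. As $\cU$ contains $\pmb{0}$ and all unit vectors, we always have $\Delta_k\subseteq k\conv(\cU)$, and therefore $\alpha\le k$.

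\subsection{Calculating the guarantee $\alpha\beta$}
\label{sec:guarantee}

In our reduction, the budget equals the size of the independent set, so parameterized lower bounds carry over. Deciding whether a graph on $n$ vertices has an independent set of size $k$ is W[1]-hard with parameter $k$ \cite{DF95}. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(k)\,n^{o(k)}$ for any computable function $f$ \cite{CHKX06}.

\begin{corollary}\label{cor:param}
Calculating $\alpha$ and calculating $\alpha\beta$ are both strongly NP-hard, and W[1]-hard with parameter $\Gamma$. Under ETH, neither is possible in time $f(\Gamma)\,(n+N)^{o(\Gamma)}$ for a computable function $f$, even under the restrictions of Theorem~\ref{th:hardness}.
\end{corollary}

\begin{proof}
In the instance above, $\cU\subseteq\cU'$ gives $\beta\le1$. As $\cU$ contains a unit vector and $\cU'\subseteq[0,1]^n$, we also have $\beta\ge1$. Hence $\alpha\beta=\alpha$. The claims now follow from $\Gamma=k$ and $N\le n^2$.
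\end{proof}

For integer $\Gamma$, the enumeration method of \cite[Lemma~2.2]{FGZ26} finds $\alpha$ by solving $O(n^\Gamma)$ linear programs. Under ETH, its exponent is thus optimal up to a constant factor.

One may hope that evaluation is easier when $\cU'$ is fitted to the data. The Outer Heuristic of \cite{FGZ26} does this by choosing
\[
\underline{c}_i=\min_{j\in[N]}c^j_i,\qquad
d_i=\max_{j\in[N]}c^j_i-\underline{c}_i,\qquad
\Gamma=\max_{j\in[N]}\sum_{i:\,d_i>0}\frac{c^j_i-\underline{c}_i}{d_i}.
\]
A small change to the instance covers this case as well.

\begin{corollary}\label{cor:outer}
Calculating $\alpha$ or $\alpha\beta$ remains strongly NP-hard if $\cU'$ is the set that the Outer Heuristic constructs from $\cU$.
\end{corollary}

\begin{proof}
Given $G$ and $k$, let $H$ be the disjoint union of $G$ and a complete graph on a set $K$ of $k+1$ new vertices. Then $H$ has an independent set of size $k+1$ if and only if $G$ has one of size $k$. Construct the instance of Theorem~\ref{th:hardness} for $H$ and $k+1$, and add the scenario $\pmb{1}_K$ to $\cU$. On this input, the heuristic returns $\underline{\pmb{c}}=\pmb{0}$, $\pmb{d}=\pmb{1}$ and $\Gamma=k+1$, which is the set $\cU'=\Delta_{k+1}$.

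Both cases of the proof of Theorem~\ref{th:hardness} remain valid: the first because an independent set meets $K$ at most once, and the second because adding a scenario cannot increase $\alpha$. Finally, $\beta=1$ as in Corollary~\ref{cor:param}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The hardness theorem of \cite{FGZ26} follows from the definition of $\alpha$ once the scenarios are taken to be the vertices and edges of a graph. The dual program, its bilinear rescaling, and the encoding of variables and clauses are no longer needed. In their place, we sum one inequality and split one vector into $k-1$ pieces. The resulting instances are also more restricted: scenarios are binary with at most two non-zero entries, compared to entries in $\{0,\frac12,1\}$ with up to three non-zeros, and the budgeted set treats all coordinates alike.

Our reduction keeps the budget small, but uses many scenarios. As the $\alpha$-problem is also solvable in polynomial time for fixed $N$ \cite[Lemma~2.3]{FGZ26}, a natural next question is whether it is fixed-parameter tractable with respect to $N$.

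\end{document}
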